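# A SHORT PROOF OF THE PATH-BRIDGE FACET THEOREMS FOR THE MIXED GENERAL ROUTING POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corberán, Romero & Sanchis proved that the Path-Bridge and Path-Bridge$_{02}$ inequalities induce facets of the Mixed General Routing polyhedron when the bridge has enough edges to offset an imbalance of directions. Their argument uses a dimension formula, two lifting theorems, a facet theorem for the Graphical Asymmetric TSP and several rank computations. We give one elementary proof for both families, under the same hypotheses, that needs none of these tools. Validity is also proved. For standard Path-Bridge inequalities with at least four paths, the proof works under a weaker condition on the bridge.

**Key Words:** Polyhedral Combinatorics, Facets, Arc Routing, Mixed General Routing Problem, Path-Bridge inequalities.

## 1 Introduction

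Routing problems on street networks lead naturally to mixed graphs, in which edges may be traversed in both directions and arcs in only one. Edges and arcs are both called *links*. The *Mixed General Routing Problem* (MGRP) asks for a cheapest closed walk through prescribed links and vertices of such a graph. It includes the Mixed Chinese and Rural Postman Problems and the Graphical Asymmetric Traveling Salesman Problem (GATSP).

Path inequalities were introduced by Cornuéjols, Fonlupt & Naddef (1985) for the Graphical TSP, and Chopra & Rinaldi (1996) established them as facets for the GATSP. For undirected problems with required edges, Corberán & Sanchis (1994) found the K-C inequalities and Letchford (1997) the more general Path-Bridge (PB) inequalities. Corberán, Romero & Sanchis (2003), cited below as CRS, carried these over to the MGRP and added an asymmetric family, the PB$_{02}$ inequalities. Later work deals with further MGRP facets (Corberán, Mejía & Sanchis, 2005), with formulations having two variables per edge (Corberán, Mota & Sanchis, 2006; Corberán, Plana & Sanchis, 2008) and with directed graphs (Ávila et al., 2015). We know of no shorter proof of the CRS theorems in this literature, although our detailed comparison is with CRS only.

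The central result of CRS is that PB and PB$_{02}$ inequalities induce facets when the bridge contains enough edges (their Theorems 9, 10, 11 and 13). They consider four cases on a shrunken graph. One is reduced to the theorem of Chopra & Rinaldi, and the others to the ranks of block matrices. Two lifting theorems then lead back to the original graph, the second by an induction in which edges are turned into arcs.

Our proof rests on two observations. First, if the two directions of an edge may have different weights, subtracting a vertex potential does the work of the dimension formula and of both lifting theorems. Second, the paths and the required bridge links can be treated alike, as an odd number of *strands* between two nodes. Both inequalities then say that a tour costs at least one unit more than passing once along every strand. The linear algebra comes down to the fact that $(n+1)s=2ns$ forces $s=0$ when $n\ge2$.

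Several ingredients are not ours. The tight tours are essentially those of Cornuéjols et al. and CRS, and our validity proof for PB$_{02}$ follows that of CRS. The indirect method for proving facets is standard (Nemhauser & Wolsey, 1988), and so is writing a path inequality in terms of nested handles and teeth (see Naddef, 2002). Distinguishing the two directions of an edge is the viewpoint of the two-variable formulations cited above. The only outside theorem we use is Euler's.

Section 2 fixes the notation and Section 3 contains two simple lemmas. In Section 4 the inequalities are defined and shown to be valid. The facet theorem is proved in Section 5 and specialized to other problems in Section 6.

## 2 Problem definition and notation

Let $G$ be a strongly connected mixed graph with vertex set $V$, link set $L$ and required links $R\subseteq L$. As in CRS, all vertices and all edges are required.

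A *dart* is a link together with a direction in which it may be traversed, so an arc has one dart and an edge has two. A *tour* is a closed walk that visits every vertex and traverses every required link. We identify it with its multiset of darts. By Euler's theorem, a multiset of darts is a tour if and only if it connects all the vertices, uses every required link and is *balanced*, that is, it enters each vertex as often as it leaves it.

The *semitour* of a tour $T$ is the vector $x\in\mathbb R^L$ that counts the traversals of each link, less one for each required link. The polyhedron MGRP($G$) is the convex hull of the semitours.

A *weight* is a real function $d$ on the darts, and $d(T)$ is its sum over $T$, with multiplicities. A vector $c\in\mathbb R^L$ is regarded as a weight taking the same value on both darts of an edge. Thus $c(T)=cx+\sum_{e\in R}c_e$. Given an inequality $cx\ge c_0$, we call $c(T)$ the *cost* of $T$, and we call $T$ *tight* if $cx=c_0$.

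To *subtract a potential* $\pi:V\to\mathbb R$ from $d$ is to replace $d(uv)$ by $d(uv)-\pi(v)+\pi(u)$ on every dart $uv$. This leaves the weight of every tour unchanged.

## 3 Basic Properties

**Lemma 1** *Let $cx\ge c_0$ be valid for MGRP($G$), with some but not all tours tight. Suppose that every weight that is constant on the tight tours can be reduced to zero by subtracting potentials and a multiple of $c$. Then the inequality is facet-inducing.*

**Proof:** The face is nonempty and proper. By hypothesis, every linear form that is constant on the face is a multiple of $c$ plus a form that is constant on MGRP($G$). Hence the face has codimension one. ♦

Now let $V$ be partitioned into *classes*, each inducing a strongly connected subgraph, and let $c$ vanish on the links inside the classes. Let $H$ be obtained by shrinking each class to a node and keeping all the links between different classes.

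**Lemma 2**

*(a) Deleting the darts inside the classes maps the tours of $G$ onto the tours of $H$, and preserves their cost.*

*(b) If a tight tour exists and $d$ is constant on the tight tours, then subtracting a suitable potential makes $d$ vanish inside every class.*

**Proof:** (a) A tour of $G$ clearly gives a tour of $H$. Conversely, by strong connectivity, consecutive darts of a tour of $H$ can be joined by a walk that covers all the vertices and links of the class between them.

(b) A closed walk inside a class can be inserted into a tight tour, which stays tight. So every such walk has weight zero. Fix a root in each class, and let $\pi(v)$ be the weight of a walk from the root to $v$ inside the class. This is well defined, since any two such walks can be closed by the same return walk. Then $d(uv)=\pi(v)-\pi(u)$ for every dart $uv$ inside a class. ♦

## 4 Path-Bridge inequalities

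A *Path-Bridge configuration* is a partition of $V$ into nonempty classes $A$, $Z$ and $M^i_j$, for $1\le i\le P$ and $1\le j\le n_i$, where $P\ge1$. We put $M^i_0=A$ and $M^i_{n_i+1}=Z$, and call the sequence $M^i_0,\dots,M^i_{n_i+1}$ *path $i$*. The following conditions, which are those of CRS, must hold.

- **(C1)** Every class induces a strongly connected subgraph.
- **(C2)** Every required link lies inside a class or joins $A$ and $Z$. If $B$ is the number of the latter, then $P+B$ is odd and at least 3.
- **(C3)** There are arcs in both directions between $M^i_j$ and $M^i_{j+1}$, for all $i$ and $0\le j\le n_i$.

We write $B=\alpha+\beta+\epsilon$, where $\alpha$ counts the required arcs from $A$ to $Z$, $\beta$ those from $Z$ to $A$, and $\epsilon$ the edges between $A$ and $Z$. The shrunken graph $H$ has three kinds of links:

- *bridge links*, required or not, between $A$ and $Z$;
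- *path arcs*, from $M^i_j$ to $M^i_q$, with $\{j,q\}\ne\{0,n_i+1\}$;
- *crossing arcs*, from $M^i_j$ to $M^r_q$, with $i\ne r$, $1\le j\le n_i$ and $1\le q\le n_r$.

In both families, links inside a class have coefficient 0 and bridge links have coefficient 1. Hence $c(T)=cx+B$, and by Lemma 2(a) it is enough to prove validity on $H$.

For each $i$ and $0\le j\le n_i$, select one *forward* arc from $M^i_j$ to $M^i_{j+1}$ and one *backward* arc in the opposite direction. Together they form *pair $j$* of path $i$. The forward arcs of a path form its *upward passage*, from $A$ to $Z$, and the backward arcs form its *downward passage*. The path *broken at $j$* consists of all its pairs except pair $j$.

### 4.1 Standard PB inequalities

Let $n_i\ge2$ and $w_i=1/(n_i-1)$ for all $i$. Define *heights* by $h(A)=0$, $h(Z)=1$ and $h(M^i_j)=(j-1)w_i$ for $1\le j\le n_i$. A path arc from $M^i_j$ to $M^i_q$ has coefficient $|j-q|w_i$. A crossing arc from $M^i_j$ to $M^r_q$ has coefficient $w_i+w_r+|h(M^i_j)-h(M^r_q)|$. The *PB inequality* is

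$$cx\ \ge\ 1+\sum_{i=1}^P\frac{n_i+1}{n_i-1}.\tag{1}$$

For $P=1$ it is a multiple of the K-C inequality. Either passage along path $i$ costs $(n_i+1)w_i=1+2w_i$. The broken path costs $2n_iw_i$, which is one unit more.

**Theorem 1** *PB inequalities are valid for MGRP($G$).*

**Proof:** Let $D_i=\{M^i_1,\dots,M^i_{n_i}\}$. The coefficient of any link of $H$ is the difference in height of its ends, plus $w_i$ for each $D_i$ that contains exactly one of its ends.

Let $T$ be a tour of $H$, and let $\theta\in(0,1)$ be a level that is not the height of a node. Let $N(\theta)$ be the number of darts of $T$ that cross level $\theta$; this number is even. Call $D_i$ *cut at $\theta$* if none of these darts has both ends in $D_i$, and let $k(\theta)$ be the number of sets cut at $\theta$. Then $N(\theta)\ge B+P-k(\theta)$, and so

$$N(\theta)+2k(\theta)\ \ge\ B+P+1.$$

This is immediate if $k(\theta)\ge1$. If $k(\theta)=0$, it holds because $B+P$ is odd.

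The levels at which $D_i$ is cut fill some number $k_i$ of the gaps between its consecutive heights, each of length $w_i$. These gaps split $D_i$ into $k_i+1$ parts with no dart of $T$ between them. The tour enters and leaves every part, so at least $2k_i+2$ of its darts have exactly one end in $D_i$. Since $\sum_i k_iw_i=\int_0^1k(\theta)\,d\theta$, we obtain

$$c(T)\ \ge\ \int_0^1N(\theta)\,d\theta+\sum_i(2k_i+2)w_i\ \ge\ B+P+1+2\sum_iw_i,$$

which is (1). ♦

### 4.2 PB$_{02}$ inequalities

Now let $n_i\ge1$, and give each path a type, $AZ$ or $ZA$. Let $P_{AZ}$ and $P_{ZA}$ be the numbers of paths of each type. The selected arcs of path $i$ have coefficient $1/n_i$, except in pair 0. There, the forward and backward arcs have coefficients $0$ and $2/n_i$ for type $AZ$, and $2/n_i$ and $0$ for type $ZA$. A path arc from $M^i_j$ to $M^i_q$ costs as much as the selected arcs of path $i$ leading from $M^i_j$ to $M^i_q$. The *PB$_{02}$ inequality* is

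$$cx\ \ge\ P+1.\tag{2}$$

A passage costs 1 in the direction named by the type of its path, and more in the other direction. A broken path costs 2.

As in CRS, the crossing arcs are lifted sequentially. Group them into bundles of parallel arcs of $H$, in any order. Each bundle in turn receives the largest coefficient for which some tight tour uses this bundle and no later one. (The Note in Section 5 checks that these maxima exist under the hypothesis of the facet theorem.)

**Theorem 2** *PB$_{02}$ inequalities are valid for MGRP($G$).*

**Proof:** Let $T$ be a tour of $H$. Suppose that $T$ uses crossing arcs and violates (2). Raising the coefficient of the last bundle it uses would make it tight, contrary to maximality.

So assume that $T$ has no crossing arcs. Replacing each path arc by selected arcs of the same total cost, we may assume that it uses only selected arcs and bridge links. By balance, the number of forward traversals minus the number of backward ones has the same value $\varphi_i$ in all the pairs of path $i$.

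If $\varphi_i\ne0$, then $T$ contains $|\varphi_i|$ passages along the path. If $\varphi_i=0$, connectivity allows at most one unused pair, so $T$ contains the broken path. Hence every path contributes at least 1 to $c(T)$, and at least 2 unless $\varphi_i=\pm1$. The bridge contributes at least $B$. If $\varphi_i=\pm1$ for all $i$, the number of bridge darts in $T$ has the parity of $P$, and is therefore at least $B+1$. In all cases $c(T)\ge B+P+1$. ♦

## 5 Path-Bridge facets

**Theorem 3** *Consider a configuration satisfying (C1)–(C3).*

*(a) The PB inequality (1) is facet-inducing for MGRP($G$) if $|\alpha-\beta|\le\epsilon+\max\{P-3,0\}$.*

*(b) The PB$_{02}$ inequality (2) is facet-inducing for MGRP($G$) if $|\alpha+P_{AZ}-\beta-P_{ZA}|+1\le\epsilon$.*

Part (a) contains Theorems 9, 10 and 11 of CRS, which assume $\epsilon\ge|\alpha-\beta|$ for odd $P$ and $\epsilon\ge|\alpha-\beta|+1$ for even $P$. Part (b) is their Theorem 13. We prove both parts together, and we begin by describing some tight tours of $H$.

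The *strands* are the $P$ paths and the $B$ required bridge links. A passage along a link is one of its darts. The edges, and the paths of a PB inequality, are *two-way* strands: both passages are allowed. The required arcs, and the paths of a PB$_{02}$ inequality, are *one-way* strands: only the direction of the arc, or of the type, is allowed. If $c(t)$ denotes the cost of an allowed passage along strand $t$, both (1) and (2) read

$$c(T)\ \ge\ 1+\sum_t c(t).$$

Let $m$ be the number of two-way strands. Let $\sigma$ be the number of upward one-way strands minus the number of downward ones. Then

$$m\ge|\sigma|+1,\qquad\text{and}\qquad m\ge|\sigma|+3\ \text{ for a PB inequality with }P\ge2.\tag{3}$$

In case (b) this is the hypothesis. In case (a), the number $m-|\sigma|=\epsilon+P-|\alpha-\beta|$ is at least $\min\{P,3\}$, and it is odd because $P+B$ is odd.

Take one allowed passage along every strand, and make exactly one of the following changes.

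- **(i)** Add any bridge dart.
- **(ii)** Replace the passage along any path by that path broken at any pair.
- **(iii)** (PB$_{02}$ only.) Take the passage along any one path twice.
- **(iv)** (PB only.) Given a crossing arc $a$ from $M^i_j$ to $M^r_q$, replace the passages along paths $i$ and $r$ by the following set $S_a$. If $h(M^i_j)\ge h(M^r_q)$, it consists of the forward arcs from $A$ to $M^i_j$, the arc $a$, the forward arcs from $M^r_q$ to $Z$, the pairs $j+1,\dots,n_i$ of path $i$ and the pairs $0,\dots,q-2$ of path $r$. Otherwise, use the same construction with the roles of $A$ and $Z$ exchanged. We count $S_a$ as one passage between $A$ and $Z$.

**Lemma 3** *Assume (3). After any one of these changes, the remaining two-way strands can be directed so as to give a tight tour of $H$. Moreover, any two given two-way strands have opposite directions in some tour of this kind.*

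**Proof:** Each change raises the cost by one. This is clear for (i)–(iii). For (iv), by symmetry we may assume $h(M^i_j)\ge h(M^r_q)$, and then

$$c(S_a)=(2n_i-j)w_i+(n_r+q-1)w_r+\big(jw_i-(q-2)w_r\big)=2n_iw_i+(n_r+1)w_r.$$

This is the cost of one broken path and one passage.

The resulting multiset uses every required link. It is balanced at every node other than $A$ and $Z$, and joins that node to $A$ or $Z$. It contains $P+B\pm1$ passages, a positive even number. So it is a tour as soon as half of the passages go upward. If $k$ passages may be directed freely and the others have a net upward count $\tau$, this can be arranged whenever $k\ge|\tau|$. That condition follows from (3) in each case:

| Change | $k$ | $\lvert\tau\rvert$ at most |
|---|---|---|
| (i), (iii), or (ii) on a one-way path | $m$ | $\lvert\sigma\rvert+1$ |
| (ii) on a two-way path | $m-1$ | $\lvert\sigma\rvert$ |
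| (iv) | $m-2$ | $\lvert\sigma\rvert+1$ |

For the last claim, give the two strands opposite directions. If $\epsilon\ge1$, apply (i) with a second copy of a bridge edge, whose direction is free. Then $k=m-1$ and $\tau=\sigma$. If $\epsilon=0$, the two strands are paths of a PB inequality, and $P=m\ge|\sigma|+3$. Break a third path; then $k=m-3$ and $\tau=\sigma$. ♦

**Proof of Theorem 3:** The inequality is valid, and tight tours exist by Lemmas 3 and 2(a). Adding a pair of selected arcs to a tight tour gives a tour that is not tight. Let $d$ be a weight that is constant on the tight tours. By Lemma 1, it suffices to reduce $d$ to zero by subtracting potentials and a multiple of $c$. These operations keep $d$ constant on the tight tours.

*Step 1: the classes.* By Lemma 2 we may assume that $d$ vanishes inside the classes. It is then a weight on $H$, constant on the tight tours of $H$. All further potentials will be constant on each class.

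*Step 2: the directions.* For a two-way strand $t$, let $g(t)$ be the weight of its upward passage minus that of its downward passage. Given two such strands $t$ and $t'$, take a tight tour from Lemma 3 in which they have opposite directions. Reversing both passages gives another tight tour, so $g(t)=g(t')$. Call the common value $g$, and subtract the potential that equals $g/2$ on $Z$ and 0 elsewhere. Now all the allowed passages along a strand $t$ have the same weight, which we denote by $d(t)$.

*Step 3: the bridge.* Write the common weight of the tight tours as $\lambda+\sum_td(t)$, and subtract $\lambda c$ from $d$. Since tight tours cost $1+\sum_tc(t)$, their weight is now $\sum_td(t)$. In other words, *none of the changes (i)–(iv) alters the weight*. From (i), $d$ vanishes on every bridge dart.

*Step 4: the selected arcs.* Let $t$ be a path with $n+1$ pairs. From (ii), any $n$ of its pairs have total weight $d(t)$. So all the pairs have the same weight $s$, and $ns=d(t)$.

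- For a PB inequality, the two passages together make up all the pairs. Hence $(n+1)s=2d(t)=2ns$, and $s=0$ because $n\ge2$.
- For a PB$_{02}$ inequality, (iii) gives $d(t)=0$, and again $s=0$.

In both cases every pair and both passages have weight zero. Subtract the potential whose value on $M^i_j$ is the weight of the forward arcs of path $i$ from $A$ to $M^i_j$. It is zero on $A$ and on $Z$, so the bridge is unaffected. Now $d$ vanishes on the forward arcs, and hence on the backward arcs too. By (i), all tight tours have weight zero.

*Step 5: the other arcs.* To prove $d(a)=0$, it is enough to find a tight tour through $a$ whose other darts are already known to have weight zero.

Let $a$ be a path arc from $M^i_j$ to $M^i_q$. Since $\{j,q\}\ne\{0,n_i+1\}$, some pair of path $i$ does not lie between these two nodes. Break the path at that pair, as in (ii), and replace the selected arcs from $M^i_j$ to $M^i_q$ by $a$. Cost and balance are unchanged. So is connectivity, because the opposite arcs remain. Hence $d(a)=0$.

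For a crossing arc $a$ of a PB inequality, use (iv). For a PB$_{02}$ inequality, take the bundles in their lifting order. By definition, some tight tour uses the bundle of $a$ and no later one. Replacing the other arcs of that bundle by $a$ gives the tour we need.

Thus $d=0$. ♦

**Note:** The maxima in Section 4.2 are part of the definition in CRS. We check that they exist under hypothesis (b). In a tour of $H$, mark one visit to each node and one traversal of each required link, and remove cycles between consecutive marks. This writes every tour as one of finitely many short tours plus simple cycles.

Consider a bundle, and ignore the later ones. By induction, (2) holds for the tours that avoid the bundle. Lemma 3 gives a tight tour $T_0$ without crossing arcs. Cycles that avoid the bundle can be added to $T_0$ any number of times, so they have nonnegative cost. Give the bundle the least coefficient for which the short tours through it satisfy (2) and the simple cycles through it have nonnegative cost. Then (2) holds for all tours, and one of these finitely many conditions is an equality. So a short tour, or $T_0$ plus a cycle, is tight and uses the bundle. No larger coefficient allows this.

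## 6 Relationship with other Routing Problems

**Directed RPP:** Here $\epsilon=0$. Under (C1)–(C3), Theorem 3(a) shows that PB inequalities induce facets if $|\alpha-\beta|\le\max\{P-3,0\}$, whereas the theorems of CRS require $\alpha=\beta$. We claim no priority for this consequence, since the directed polyhedron has also been studied by Ávila et al. (2015).

**Asymmetric GTSP:** Here $B=0$ and $P\ge3$ is odd, so the condition in Theorem 3(a) always holds. We recover, under (C1)–(C3), the s-path facets of Chopra & Rinaldi (1996). Their wheelbarrow and bicycle variants, in which $A$ or $Z$ is empty, do not satisfy (C3). They lie outside the CRS theorems reproved here, and we do not treat them.

## 7 Conclusions

The facet theorems of CRS for PB and PB$_{02}$ inequalities follow from a single argument. Four elementary changes to a set of passages supply the tight tours, and these tours, together with vertex potentials, determine the equation of the face. The hypothesis on the bridge serves only to make the counts in Lemma 3 possible. This is why, in a standard PB inequality, each path beyond the third can take the place of one bridge edge.
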